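# Regime Changes and the Complexity of the Mean Equilibrium in Parametric Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the linear-quadratic network game with strategic complements and bounded strategies when its data depend on time. On a fixed network with affine data, the time average of the equilibrium is computable in polynomial time. We prove that one quadratic upper bound makes it #P-hard to compute this average to a prescribed number of bits. This holds on simple graphs of maximum degree three, for every fixed rational interaction parameter in $(0,1/3)$, and with only two time-dependent bounds. When a fixed list of polynomial bounds varies, all other data are constant, and the time interval is part of the input, we obtain a dichotomy: the problem is #P-hard if two of the bounds trace a decreasing, strictly convex arc, and polynomial otherwise. Hardness also holds for affine bounds with one affine link weight, and for the expectation under two independent uniform bounds. On weighted networks with $n$ players, the maximum number of changes in the set of players at their bounds is exactly $2n-1$ for affine data and $2^{n+1}-2$ for quadratic data.

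**Keywords:** parametric variational inequality; network games; strategic complements; mean value; M-matrix; #P-hardness

## 1. Introduction

When the data of an equilibrium problem vary over time, the mean value of the solution is a natural summary of its behavior. Passacantando and Raciti [1] estimated the Lipschitz constant of the solution of a parametric variational inequality, and used it to approximate the mean value within $\varepsilon$ by computing $O(1/\varepsilon)$ equilibria. Their main application is the network game of [2] with bounded strategies [3]. Their algorithm treats the equilibrium as an arbitrary Lipschitz function. In this game, however, the equilibrium has an explicit formula on each *regime*, that is, once we know which players are at their bounds. We therefore ask how many regime changes can occur, and whether the mean value can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.

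The known results suggest a positive answer. The game is a linear complementarity problem with an M-matrix. Such problems are solvable in polynomial time [4], every simple principal pivoting rule solves them in linearly many steps [5], and their parametric solutions have strong monotonicity properties [6]. The same equation describes clearing payments in financial networks [7], where expectations under comonotonic endowments involve at most $n+1$ regimes [8].

The negative results that we know of concern less structured problems. Exponentially long solution paths exist for linear programs [9], support vector machines [10] and the Lasso [11], and some questions about parametric flows are NP-hard [12]. Integration is #P-hard for general polynomial-time computable functions [13], and for linear stochastic programs with an unbounded number of random parameters [14].

We show that the tractability of the M-matrix case is lost when the data move along a parabola. The maximum number of regime changes rises from $2n-1$ to $2^{n+1}-2$ (Theorem 1). The mean value becomes #P-hard, even on unweighted graphs of degree three with arbitrarily weak interactions (Theorem 2). For a fixed list of polynomial bounds, with the other data constant and the interval given as input, a single differential inequality separates the hard cases from the polynomial ones (Theorem 3). We also treat a time-dependent adjacency matrix, a direction proposed in [1], and expectations with only two random parameters.

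Several ideas in the proofs have precedents. Repeated folding or doubling is used in [11,15,16], with coefficients of both signs. Here all interactions must be nonnegative and symmetric, and the curvature of the data takes the place of the negative coefficients. Our circuits are monotone ReLU networks in the sense of [17], and the encoding of truth assignments by residues comes from [18]. The affine case is an easy consequence of known concavity properties and is included for comparison.

Section 2 introduces the model and counts regime changes. Section 3 contains the hardness theorem and the dichotomy. Section 4 gives a certified approximation for moderate accuracy, and Section 5 treats varying links and random data. Section 6 lists open questions. Appendix A constructs the graphs used in the reductions.

## 2. Problem Formulation and Number of Regime Changes

A *weighted network* is a symmetric nonnegative $n\times n$ matrix $G=(g_{ij})$ with zero diagonal. It is a *simple graph* if its entries are $0$ or $1$. Let $\phi>0$ and $W=\phi G$, and assume throughout that the spectral radius satisfies $\rho(W)<1$. Given the *data* $k>0$ and $U=(U_1,\dots,U_n)>0$, player $i$ chooses $x_i\in[0,U_i]$ to maximize

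$$kx_i-\tfrac12x_i^2+\phi\sum_j g_{ij}x_ix_j .$$

The Nash equilibrium solves the variational inequality with operator $(I-W)x-k\mathbf 1$ on $\prod_i[0,U_i]$. Since best responses are positive, it is the unique solution $x=X(k,U)$ of

$$x=\min\{U,\;k\mathbf 1+Wx\}.\tag{1}$$

Writing $a^+=\max\{a,0\}$, the slack $y=U-x$ satisfies

$$y=(Wy+p)^+,\qquad p=(I-W)U-k\mathbf 1.\tag{2}$$

Player $i$ is *saturated* if $y_i=0$. The *regime* is the set $S=\{i:y_i>0\}$. We denote by $\kappa=(I-W)^{-1}\mathbf 1$ the vector of Katz–Bonacich centralities. The following facts are standard (compare [4,7]).

**Lemma 1.**

(a) *Each component of $X$ is nondecreasing and concave in $(k,U)$.*

(b) *$X(k+\delta,U+\delta\mathbf 1)\le X(k,U)+\delta\kappa$ for $\delta\ge0$.*

(c) *The data with a given regime form a convex set, defined within the positive orthant by $n$ linear inequalities, and $X$ is linear on it.*

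(d) *For rational $W,k,U$, the equilibrium is computable in polynomial time.*

**Proof.** The right-hand side of (1) is an order-preserving contraction in $x$. Its iterates from $0$ are nondecreasing and concave in $(k,U)$, which gives (a). Since $\mathbf 1+W\kappa=\kappa\ge\mathbf 1$, the iterates for the data $(k+\delta,U+\delta\mathbf 1)$ decrease when started from $X(k,U)+\delta\kappa$. This gives (b).

By (2), the regime is $S$ if and only if $y_S:=(I-W_{SS})^{-1}p_S>0$ and $W_{S^cS}\,y_S+p_{S^c}\le0$, which proves (c). Finally, the algorithm of [4] solves (2) by means of at most $n$ such linear systems. □

Now let the data be polynomials in $t$, positive on $[0,T]$, and write $x(t)$ and $S(t)$ for the equilibrium and its regime. By Lemma 1(c), $S(t)$ is piecewise constant. A *regime change* is a time $t\in(0,T)$ with $S(t-)\ne S(t+)$. To compute a number *to $\beta$ bits* means to return a rational within $2^{-\beta}$ of it, where $\beta$ is given in unary.

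**Lemma 2.** *Let $W$ be rational, and let the data be rational polynomials of bounded degree. The mean value of $x_j$ on a rational interval can be computed to $\beta$ bits in time polynomial in the input size and the number of distinct regimes on that interval. For affine data it can be computed exactly.*

**Proof.** The times with a given regime are described by $n$ polynomial inequalities of bounded degree, with coefficients of polynomial size. Maintain a list of regimes and isolate the real roots of the associated nonzero polynomials. These roots cut the interval into open subintervals. Each subinterval either has a single listed regime or contains no time with a listed regime.

In the second case, choose a rational point of polynomial size in the subinterval, compute its regime, and add it to the list. When the process stops, $x_j$ is a known polynomial on each subinterval and can be integrated. For affine data all endpoints are rational. □

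The next lemma turns a triangular system into a game on an undirected network.

**Lemma 3.** *Let $h_1,\dots,h_n$ be polynomials of degree at most $d$, let $w_{ij}\ge0$ for $j<i$, and define recursively*

$$f_i=h_i+\sum_{j<i}w_{ij}f_j^+.\tag{3}$$

*Suppose that no $f_i$ vanishes at any of the points $0<t_0<\dots<t_m<T$, and that the patterns $\{i:f_i(t_l)>0\}$ differ for consecutive $l$. Then there are games on weighted networks with $n$ players, $k=1$, bounds of degree at most $d$ and arbitrarily small $\rho(W)$, which have at least $m$ regime changes.*

**Proof.** For small $\eta>0$, put

$$W_{ij}=W_{ji}=\eta^{i-j}w_{ij}\quad(j<i),\qquad p_i=\eta^ih_i,\qquad U=(I-W)^{-1}(\mathbf 1+p).$$

As $\eta\to0$, we have $W\to0$ and $U\to\mathbf 1$ uniformly on $[0,T]$. By (2), $y_i=\eta^i\hat f_i^+$, where

$$\hat f_i=h_i+\sum_{j<i}w_{ij}\hat f_j^++\sum_{j>i}\eta^{2(j-i)}w_{ji}\hat f_j^+.$$

Let $E=\max_{i,t}|\hat f_i-f_i|$ and $V=\max_{i,t}|f_i|$. Induction on $i$ gives $E\le C\eta^2(V+E)$, with $C$ independent of $\eta\le1$. Hence $E\to0$. For small $\eta$, the regime near $t_l$ is therefore the pattern at $t_l$. □

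**Theorem 1** (Number of regime changes)**.** *Among games on weighted networks with $n$ players, the maximum number of regime changes is $2n-1$ for affine data and $2^{n+1}-2$ for data of degree at most two. Both values are attained with constant $k$ and arbitrarily small $\rho(W)$.*

**Proof.** Suppose that there are $m$ changes, and let $S_0,\dots,S_m$ be the regimes that they separate.

*Affine data.* Each $y_i$ is convex and nonnegative, so its zero set is an interval. Thus each player changes status at most twice, and a player who changes twice belongs to $S_0\cap S_m$. Hence $m\le2n$. Equality would give $S_0=S_m=\{1,\dots,n\}$, and then $m=0$ by Lemma 1(c). So $m\le2n-1$.

For the lower bound, take $T=2n$, $f_1=t-n$ and

$$f_i=2f_1^+-(t-n)-(i-1)=|t-n|-(i-1),\qquad i\ge2,$$

and apply Lemma 3 at the points $\frac12,\frac32,\dots,2n-\frac12$.

*Quadratic data, upper bound.* The data are affine functions of the point $(t,t^2)$. Suppose that four increasing times have regimes $S,S',S,S'$. The chord of the parabola joining the first and third points meets the chord joining the second and fourth, so $S=S'$ by Lemma 1(c). Thus $S_0,\dots,S_m$ has no equal neighbors and no alternating subsequence of length four. A sequence on $s$ symbols with these properties has length at most $2s-1$ (the Davenport–Schinzel bound of order two [19]). Taking $s=2^n$ gives $m\le2^{n+1}-2$.

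*Quadratic data, lower bound.* Let $T=3n+2$ and

$$h_i(t)=1-(t-3i)^2,\qquad w_{ij}=9(i-j)^2-2,\qquad \sigma_r(t)=3r+\frac1{t-3r}.$$

The weights are positive. The maps $\sigma_r$ are inversions in disjoint intervals, as in the classical construction of a Schottky group. For $i>r$,

$$h_i(t)+w_{ir}h_r(t)=(t-3r)^2\,h_i(\sigma_r(t)).\tag{4}$$

Indeed, with $u=t-3r$ and $d=3(i-r)$, both sides equal $u^2-(1-du)^2$.

Let $f_r^r,\dots,f_n^r$ solve (3) with the indices smaller than $r$ deleted, so that $f_r^r=h_r$. By (4), positive homogeneity and induction on $i>r$,

$$f_i^r(t)=\begin{cases}f_i^{r+1}(t)&\text{if }t>3r+1,\\[2pt] (t-3r)^2f_i^{r+1}(\sigma_r(t))&\text{if }3r<t<3r+1.\end{cases}\tag{5}$$

We claim that the system starting at $r$ has $2^{n-r+2}-1$ points in $(3r-2,T)$ with the properties required in Lemma 3. For the empty system $r=n+1$, take the point $3n+\frac32$. Given such points $\tau_1<\dots<\tau_\ell$ for $r+1$, with patterns $P_1,\dots,P_\ell$, consider

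$$3r-\tfrac32<\sigma_r(\tau_\ell)<\dots<\sigma_r(\tau_1)<\tau_1<\dots<\tau_\ell.$$

At the first point, $f_i^r=h_i<0$ for all $i\ge r$. The involution $\sigma_r$ maps $(3r+1,\infty)$ onto $(3r,3r+1)$, so (5) applies at the other points. No $f_i^r$ vanishes at any of them, and the patterns are

$$\emptyset,\ P_\ell\cup\{r\},\ \dots,\ P_1\cup\{r\},\ P_1,\ \dots,\ P_\ell.$$

There are $2\ell+1$ patterns and consecutive ones differ, which proves the claim. Lemma 3, applied for $r=1$, completes the proof. □

## 3. Complexity of the Mean Value

Theorem 1 shows that following the equilibrium path can take exponential time. We now prove a hardness result that applies to every method. Hardness is understood under polynomial-time Turing reductions.

### 3.1. Monotone Circuits

**Definition 1.** *A monotone circuit has two real inputs $v_1,v_2$ and finitely many gates*

$$v_i=\Big(c_i+\sum_{j<i}w_{ij}v_j\Big)^+,\qquad i\ge3,$$

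*with rational $c_i$ and rational $w_{ij}\ge0$. An output is a function $c+\sum_jw_jv_j$ with rational $c$ and rational $w_j\ge0$. Its size is the length of its binary description, including the circuit.*

Outputs are nondecreasing in both inputs. They are closed under nonnegative rational combinations, addition of rational constants and positive parts. One may also substitute for each input a rational affine function with nonnegative slopes. The Lipschitz constant of an output, and its value at the origin, are bounded in absolute value by $2^{\mathrm{poly}(\mathrm{size})}$.

The following lemma is proved in Appendix A.

**Lemma 4** (Simulation)**.** *Fix a rational $\phi\in(0,1/3)$. Given an output $f$ and an integer $\beta$ in unary, one can construct in polynomial time a simple graph of maximum degree at most three in which players $1$ and $2$ have degree one, positive rational bounds $U_i$ for $i\ge3$, a player $j\ge3$ and a rational $\theta>0$ with the following property. For all $(\xi,\zeta)\in[0,2)^2$, the equilibrium for $k=2$, $U_1=2-\xi$, $U_2=2-\zeta$ satisfies*

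$$U_j-x_j=\theta\,\tilde f(\xi,\zeta)^+,\qquad\text{where }|\tilde f(\xi,\zeta)-f(\xi,\zeta)|\le2^{-\beta}.$$

We next construct outputs that are periodic along a parabola. Call the inputs $z$ and $\omega$, and put $q=\omega+z^2$. Let $B_m$ be the $m$-periodic function with $B_m(z)=z(m-z)$ on $[0,m]$. For a positive integer $N$, let

$$\mathcal L=\{(z,\omega):N\le z\le2N,\ -B_1(z)\le q\le0\}.$$

This is the region between the parabola $\omega=-z^2$ and its inscribed polygon with vertices at integer values of $z$.

**Lemma 5** (Periodic outputs)**.** *For integers $0\le a<m\le N$, one can construct in time polynomial in $\log N$ an output equal to $B_m(z-a)+q$ on $\mathcal L$. The output $s$ obtained for $m=1$ is such that $s-\omega/(8N)$ is nondecreasing in $\omega$ on all of $\mathbb R^2$.*

**Proof.** We construct outputs $P_\mu,Q_\mu$ such that, on $\mathcal L$,

$$P_\mu=B_\mu(z-a)+q,\qquad Q_\mu=B_\mu(z-a-\mu/2)+q.\tag{6}$$

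Let $M$ be the least number of the form $2^rm$ that is at least $4N$. On $\mathcal L$ we have $0\le z-a\le M/2$, so we may start with

$$P_M=\omega+(M+2a)z-a(M+a),\qquad Q_M=\omega+2az+M^2/4-a^2.$$

We halve the period by setting

$$P_{\mu/2}=\frac{P_\mu+Q_\mu}2-\frac{\mu^2}8,\qquad Q_{\mu/2}=\Big(P_\mu-\frac{3\mu^2}{16}\Big)^++\Big(Q_\mu-\frac{3\mu^2}{16}\Big)^+,$$

and stop at $P_m$. The second formula is needed only for $\mu\ge4m$, and then $\mu/4$ is an integer.

To verify (6), put $u=z-a$. A shift of $u$ by $\mu/2$ exchanges the two periodic functions in (6), so it suffices to check each formula on an interval of length $\mu/2$. For $0\le u\le\mu/2$,

$$\tfrac12\big[u(\mu-u)+\mu^2/4-u^2\big]-\mu^2/8=u(\mu/2-u),$$

which verifies the first. For $\mu/4\le u\le3\mu/4$,

$$B_\mu(u)-\tfrac{3\mu^2}{16}=\big(u-\tfrac\mu4\big)\big(\tfrac{3\mu}4-u\big)=B_{\mu/2}\big(u-\tfrac\mu4\big)\ge B_1(u)\ge-q,$$

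while $B_\mu(u-\mu/2)-3\mu^2/16\le0$ and $q\le0$. Hence the first positive part equals $B_{\mu/2}(u-\mu/4)+q$ and the second vanishes.

For $m=1$, the output $s=P_1$ is the sum of $P_M/M$ and another output. Since $M<8N$, the last assertion follows. □

Now consider a 3-CNF formula with $\nu\ge1$ variables and $Z$ satisfying assignments. Computing $Z$ is #P-complete [20]. Let $\pi_1,\dots,\pi_\nu$ be the first $\nu$ odd primes, and put $N=2\pi_1\cdots\pi_\nu$. Define $H(z)=1$ for odd integers $z$. For even $z$, let $H(z)$ count

- the indices $i$ for which $z\bmod\pi_i\notin\{0,1\}$, and
- the clauses violated when variable $i$ is declared true exactly if $z\equiv1\pmod{\pi_i}$.

Extend $H$ linearly between consecutive integers. By the Chinese remainder theorem, $H$ has exactly $Z$ zeros modulo $N$. They are even integers, and

$$\chi(z):=(1-H(z))^+=\sum_{a:\,H(a)=0}(1-|z-a|)^+.\tag{7}$$

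Let $R$ be $1+\nu$ plus the number of clauses. Then $H$ is a sum of $R$ periodic functions, each linear between consecutive integers and with values $0$ or $1$ at the integers. Their periods divide $N$ and are at most $2\pi_\nu^3$, which is polynomial in $\nu$. In particular, the mean $\bar H$ of $H$ over a period is computable in polynomial time.

**Lemma 6** (Encoding)**.** *One can construct in polynomial time outputs $f$ and $g$ such that, on $\mathcal L$,*

$$f=H(z)-1+Rs,\qquad g=1-H(z)+Rs.$$

**Proof.** Let $\Theta$ be one of the $R$ summands, with period $m$. Let $2m\lambda_a$ be the jump of $\Theta'$ at $a\in\{0,\dots,m-1\}$. Then $|\lambda_a|\le1/m$ and $\sum_a\lambda_a=0$. In the sense of distributions,

$$B_m''=-2+2m\sum_{l\in\mathbb Z}\delta_{lm}.$$

Thus the periodic functions $B_1\pm\Theta$ and $\sum_a(1/m\pm\lambda_a)B_m(\cdot-a)$ have the same second derivative. They differ by a rational constant $c_\pm$, which is found by evaluation at $0$. On $\mathcal L$ we obtain

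$$s\pm\Theta(z)=c_\pm+\sum_{a=0}^{m-1}\Big(\frac1m\pm\lambda_a\Big)\big(B_m(z-a)+q\big).$$

The coefficients are nonnegative, so Lemma 5 provides an output equal to the right-hand side on $\mathcal L$. Summing over $\Theta$ and adding $\mp1$ gives $f$ and $g$. □

### 3.2. Hardness and Dichotomy

**Theorem 2** (One quadratic bound)**.** *Fix a rational $\phi\in(0,1/3)$. Consider games on simple graphs of maximum degree at most three with*

$$k=2,\qquad U_1(t)=2-t,\qquad U_2(t)=\tfrac12(1+t)^2,\qquad t\in[0,1],$$

*and with all other bounds constant and rational. For a given player $j$, computing $\int_0^1x_j(t)\,dt$ to $\beta$ bits is #P-hard. Deciding whether $j$ is saturated at some time is NP-hard.*

**Proof.** Take $f$ from Lemma 6 and substitute

$$z=N(1+\xi),\qquad\omega=2N^2(\zeta-2).\tag{8}$$

For $\xi=2-U_1(t)$ and $\zeta=2-U_2(t)$, we get $z=N(1+t)$ and $\omega=-z^2$. Along this curve $f=H-1+RB_1$, so $(-f)^+=(\chi-RB_1)^+$.

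By (7), this function equals $(1-d)(1-Rd)^+$ at distance $d\le1$ from a zero of $H$, and it vanishes elsewhere. Each zero modulo $N$ therefore contributes

$$\gamma=2\int_0^{1/R}(1-d)(1-Rd)\,\mathrm dd=\frac1R-\frac1{3R^2}$$

to its integral over a period. Since $f^+=f+(-f)^+$ and $B_1$ has mean $1/6$,

$$\frac1N\int_N^{2N}f(z,-z^2)^+\,dz=\bar H-1+\frac R6+\frac{\gamma Z}N.\tag{9}$$

Apply Lemma 4 with error at most $\gamma/(8N)$. An approximation of $\int_0^1x_j\,dt$ within $\theta\gamma/(8N)$ then determines the left-hand side of (9) within $\gamma/(4N)$, and hence determines the integer $Z$. Both accuracies require only polynomially many bits.

For the second assertion, apply Lemma 4 to $f+\frac12$ with error $\frac14$. If $Z=0$, then $H\ge1$, so $f+\frac12\ge\frac12$ along the curve and $j$ is never saturated. If $Z>0$, then $f+\frac12=-\frac12$ at some time, and $j$ is saturated at that time. □

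These instances are well conditioned. The spectrum of $I-W$ lies in $[1-3\phi,1+3\phi]$, and by Lemma 1(a,b) each $x_j$ has Lipschitz constant at most $2/(1-3\phi)$.

We can now identify which motions of the bounds cause hardness. Fix rational polynomials $U_1,\dots,U_r$ that are positive on $[0,1]$. An instance of $\mathrm{MEAN}(U_1,\dots,U_r)$ consists of a rational matrix $W$ as in Section 2 with $n\ge r$, positive rational constants $k,U_{r+1},\dots,U_n$, a player $j$, a nondegenerate rational subinterval of $[0,1]$, and $\beta$. The task is to compute the mean value of $x_j$ on that subinterval to $\beta$ bits.

**Theorem 3** (Dichotomy)**.** *Suppose that there are $i,l\le r$ and $t\in(0,1)$ with*

$$U_i'(t)\,U_l'(t)<0,\qquad\frac{U_i''(t)}{|U_i'(t)|}+\frac{U_l''(t)}{|U_l'(t)|}>0.\tag{10}$$

*Then $\mathrm{MEAN}(U_1,\dots,U_r)$ is #P-hard, even on simple graphs of maximum degree at most three with any fixed rational $\phi\in(0,1/3)$. Otherwise, it is solvable in polynomial time on all weighted networks with $\rho(W)<1$.*

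Condition (10) says that, locally, $U_l$ is a decreasing function of $U_i$ with positive second derivative.

**Proof.** *The hard case.* Condition (10) is open, so it holds at a rational time $t_0$. Relabel the two players as $1$ and $2$, with $U_1'(t_0)=-a_1<0$ and $U_2'(t_0)=a_2>0$. The other players with moving bounds will be isolated vertices. Since $X$ is positively homogeneous, we may scale the data so that $U_1,U_2\le2$ on $[0,1]$.

Put $\xi=2-U_1$ and $\zeta=2-U_2$, with values $\xi_0,\zeta_0$ at $t_0$. By (10),

$$c=\tfrac12\big(a_2U_1''(t_0)+a_1U_2''(t_0)\big)>0.$$

For a small rational $\delta>0$, replace (8) by

$$z=\frac{N(\xi-\xi_0)}{a_1\delta},\qquad\omega=\frac{N^2\,[a_2(\xi-\xi_0)+a_1(\zeta-\zeta_0)]}{c\,\delta^2}.$$

All slopes are nonnegative. For $t=t_0+\delta\tau$ with $1\le\tau\le2$, Taylor's formula gives

$$z=N\tau+O(N\delta),\qquad\omega=-N^2\tau^2+O(N^2\delta),$$

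with constants depending only on $U_1,U_2,t_0$. The Lipschitz constant of $f$ in $(z,\omega)$ does not depend on $\delta$. Hence, for a $\delta$ with polynomially many bits, the mean of $f^+$ on $[t_0+\delta,t_0+2\delta]$ is within $\gamma/(8N)$ of (9). Arguing as in Theorem 2, we recover $Z$ with error at most $3/8$, and thus exactly.

*The polynomial case.* The zeros of those $U_i'$ that do not vanish identically cut $(0,1)$ into a fixed number of open intervals. Let $J$ be one of them. We claim that each player $i>r$ is saturated on a subinterval of $J$, possibly empty.

If no bound has positive derivative on $J$, then $x(t)$ is nonincreasing and the claim follows. Otherwise, define on $J$ the continuous function

$$\mu=\max\{U_i''/U_i':U_i'>0\}.$$

Then $U_i''\le\mu U_i'$ for every increasing or constant bound. For a decreasing bound $U_l$, the failure of (10), with $i$ attaining the maximum, gives $U_l''\le\mu U_l'$ as well.

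Choose a new parameter $\sigma$ on $J$ with $\sigma'=\exp\int\mu$. For every $i$,

$$\frac{d^2U_i}{d\sigma^2}=\frac{U_i''-\mu U_i'}{(\sigma')^2}\le0.$$

By Lemma 1(a), each $x_i$ is concave in $\sigma$. For $i>r$ the bound is constant, so the set $\{x_i\ge U_i\}$ is an interval. This proves the claim.

It follows that at most $2^r(2n+1)$ regimes occur on $J$. Hence $O(n)$ regimes occur on $[0,1]$, and Lemma 2 applies. □

## 4. Approximation Algorithm

The reductions above use exponentially small errors. For moderate accuracy, Lemma 1 and the classical Hermite–Hadamard inequalities improve the $O(1/\varepsilon)$ evaluations of [1] to $O(1/\sqrt\varepsilon)$ whenever the data are semiconcave.

**Proposition 1.** *Suppose that $k(t)-at^2/2$ and all $U_i(t)-at^2/2$ are concave on $[0,T]$ for some $a\ge0$. Let $\Lambda$ be a Lipschitz constant of $x_j$, and put $\Gamma=a\kappa_j$. Let $\mathcal T_m$ and $\mathcal M_m$ be the trapezoidal and midpoint approximations of the mean of $x_j$ on $m$ cells of length $h=T/m$. Then*

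$$\mathcal T_m-\frac{\Gamma h^2}{12}\le\frac1T\int_0^Tx_j(t)\,dt\le\mathcal M_m+\frac{\Gamma h^2}{24},$$

*and the two bounds differ by at most $T(2\Lambda+\Gamma T)/(4m^2)$.*

**Proof.** The average of the data at $t-u$ and $t+u$ exceeds the data at $t$ by at most $au^2/2$ in each component. By Lemma 1(a,b),

$$\tfrac12\big(x_j(t-u)+x_j(t+u)\big)\le x_j(t)+\tfrac12\Gamma u^2.$$

Thus $\psi=x_j-\Gamma t^2/2$ is concave, and its mean lies between its trapezoidal and midpoint approximations. Adding back the quadratic gives the two bounds.

On a cell $[t,t+h]$, the two approximations for $\psi$ differ by at most $\frac h4\big(\psi'(t+)-\psi'((t+h)-)\big)$. Averaging over the cells and using $\psi'(0+)-\psi'(T-)\le2\Lambda+\Gamma T$ finishes the proof. □

For instance, Example 1 of [1] has concave data and $T=15$, with $\Lambda=11.18$ when $\phi=0.1/\rho(G)$. Proposition 1 with $m=251$ certifies an error of $0.01$ on the integral from $503$ equilibria. The best count reported for this tolerance in [1, Table 2] is $61{,}575$.

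## 5. Application to Varying Links and Random Data

An affine link weight can supply the curvature used in Theorem 2.

**Corollary 1** (One varying link)**.** *Both conclusions of Theorem 2 hold with the affine bounds $U_1(t)=2-t$ and $U_2(t)=1+t$, if one link has weight $(1+t)/2$ and all other links have weight one.*

**Proof.** In the instances of Theorem 2, player $2$ has a single link. Give this link the weight $(1+t)/2$ and set $U_2=1+t$. Since $U_2\le k$, player $2$ remains saturated. Its neighbor still receives the term $\phi(1+t)^2/2$ in (1), so the actions of all other players are unchanged. □

If a single bound is uniformly distributed on an interval and the other data are fixed, the expected equilibrium is computable in polynomial time by Lemma 2. Indeed, the data are affine in one parameter, so each player is saturated on an interval and at most $2n+1$ regimes occur. Two random bounds already make the problem hard.

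**Theorem 4** (Two random bounds)**.** *Fix a rational $\phi\in(0,1/3)$. Consider games on simple graphs of maximum degree at most three with $k=2$, where $U_1$ and $U_2$ are independent and uniform on $[1,2]$ and $[\frac12,2]$, respectively, and all other bounds are rational constants. Computing $\mathbb E\,x_j$ to $\beta$ bits is #P-hard.*

**Proof.** Under (8), the point $(z,\omega)$ is uniform on the rectangle

$$\mathcal Q=[N,2N]\times[-4N^2,-N^2],$$

which contains $\mathcal L$. Take $s$ and $g$ from Lemmas 5 and 6, and put $v=g^+$. On $\mathcal L$ we have $|v-\chi(z)|\le Rs$. Let $V\ge1$ be an upper bound for $v$ on $\mathcal Q$ with polynomially many bits.

For a rational $\varepsilon>0$, put $b=2\varepsilon V$ and define the outputs $f^{(r)}=s+r\varepsilon v-b$ for $r=0,1,2$. Their combination

$$\Phi=(f^{(0)})^+-2(f^{(1)})^++(f^{(2)})^+=\big(\varepsilon v-|s+\varepsilon v-b|\big)^+$$

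lies between $0$ and $\varepsilon V$ on $\mathcal Q$, and it vanishes unless $0<s<b$.

Fix $z$. The function $s$ is nondecreasing in $\omega$, and it rises from $0$ to $B_1(z)$ with slope one across $\mathcal L$. If $B_1(z)\ge b$, the set where $0<s<b$ therefore lies in $\mathcal L$. On this set, replacing $v$ by $\chi(z)$ changes $\Phi$ by at most $2\varepsilon Rb$. After the replacement, $\Phi$ is a triangular function of $s$, supported in $[0,b]$, with area $\varepsilon^2\chi(z)^2$. Hence

$$\Big|\int\Phi\,d\omega-\varepsilon^2\chi(z)^2\Big|\le2\varepsilon Rb^2.$$

The values of $z$ with $B_1(z)<b$ have total measure at most $4Nb$. For each of them, the last assertion of Lemma 5 shows that $\{\omega:0<s<b\}$ has length at most $8Nb$, so $\int\Phi\,d\omega\le8Nb\,\varepsilon V$. Since $\int_N^{2N}\chi^2\,dz=\frac23Z$ by (7), we obtain

$$\varepsilon^{-2}\iint_{\mathcal Q}\Phi\,dz\,d\omega=\tfrac23Z+O(\varepsilon RN^2V^3),$$

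with an absolute constant. For an $\varepsilon$ with polynomially many bits, the error is below $1/6$. By Lemma 4, each of the three integrals $\iint_{\mathcal Q}(f^{(r)})^+$ can be obtained to any polynomial number of bits from one expected equilibrium action. Three such expectations determine $Z$. □

**Remark 1.** Equation (1) is the Eisenberg–Noe clearing equation [7], with liabilities $U$, endowments $k\mathbf 1$ and relative liabilities $W$. In our instances the row sums of $W$ are below one, the remainder being owed outside the network as in [8]. Delete players $1$ and $2$, and give their neighbors the endowments $2+\phi U_1$ and $2+\phi U_2$. Theorem 4 then shows that computing an expected clearing payment to $\beta$ bits is #P-hard when only two endowments are random, and these are independent and uniform. Thus the tractability of the comonotonic model in [8] does not extend to two factors, unless $\mathrm{FP}=\#\mathrm P$.

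## 6. Conclusions

Strategic complementarity makes each equilibrium easy to compute, but the complexity of its mean value depends on how the data move. On a fixed network, affine data give at most $2n-1$ regime changes and an exact polynomial algorithm. Quadratic data can give $2^{n+1}-2$ changes, and one quadratic bound makes high-precision averaging #P-hard.

Theorem 3 assumes that $k$ is constant, and the corresponding classification for a time-dependent $k$ remains open. We also do not know the complexity on trees, or for affine data when individual bounds are combined with the shared budget constraint of [1].

## Appendix A. Proof of Lemma 4

*Step 1: normal form.* Append the gate $f^+$ to the circuit. Let $D$ be a common denominator of the weights. Replacing each gate value $v_i$, $i\ge3$, by $D^iv_i$ makes all weights integers.

On $[0,2)^2$ all values are nonnegative, so copying a value and adding two values are themselves gates. Perform each multiplication by repeated doubling and addition, form each sum by a tree of additions, and add each constant in a separate gate. Distribute each value through a tree of copies. Finally, number the gates in topological order and subdivide arcs by further copies. This gives a circuit of polynomial size,

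$$v_i=f_i^+,\qquad f_i=c_i+\sum_{i'\to i}v_{i'},$$

with the following properties:

- Its underlying graph is simple and has maximum degree at most three. The inputs have degree one.
- There are levels $l(i)\le d$, zero at the inputs and positive at the gates, such that every arc goes up exactly one level.
- Some gate $j$ satisfies $f_j=D'f$ for an integer $D'\ge1$.

*Step 2: the graph.* Attach dummy leaves to the gates until every gate has degree three, and write $i'\sim i$ for adjacency in the resulting graph. Then replace every edge by a path with $\ell$ interior vertices. Give the dummies the bound $2$ and the interior vertices the bound $3/(1-3\phi)$.

Since $k=2$, the inputs and dummies are always saturated. By (1), every action is at most $2/(1-3\phi)$, so the interior vertices are never saturated and satisfy linear equations.

Let $A$ be the adjacency matrix of a path on $\ell$ vertices, and let $K=(I-\phi A)^{-1}=\sum_{r\ge0}(\phi A)^r$. On the path from $i$ to $i'$, the vertex next to $i$ plays $\alpha_0+\alpha_1x_i+\alpha_2x_{i'}$, where

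$$\alpha_0=2(K\mathbf 1)_1,\qquad\alpha_1=\phi K_{11},\qquad\alpha_2=\phi K_{1\ell}.$$

These numbers are positive. Since $\|A\|\le2$ and $(A^r)_{1\ell}=0$ for $r<\ell-1$,

$$\alpha_1\le\frac\phi{1-2\phi}<1,\qquad\alpha_2\le\frac{\phi(2\phi)^{\ell-1}}{1-2\phi}\le(2/3)^{\ell-1}.$$

For $c<1$, the equation $x=\min\{U,a+cx\}$ is equivalent to $x=\min\{U,a/(1-c)\}$. Hence, at every gate,

$$x_i=\min\Big\{U_i,\ \bar k+\eta\sum_{i'\sim i}x_{i'}\Big\},\qquad\bar k=\frac{2+3\phi\alpha_0}{1-3\phi\alpha_1},\quad\eta=\frac{\phi\alpha_2}{1-3\phi\alpha_1}.\tag{A1}$$

Here $\bar k\ge2$ and $0<\eta\le(2/3)^{\ell-1}/(1-3\phi)$.

*Step 3: the bounds at the gates.* Take $\ell$ so large that $3\eta<1$ and $\eta|c_i|\le1$ for all gates. Put $\bar U_i=2$ at the inputs and dummies. At the gates, define $U_i=\bar U_i$ by the linear system

$$\bar U_i-\eta\sum_{i'\sim i}\bar U_{i'}=\bar k+\eta^{l(i)}c_i.$$

The right-hand sides are positive, so the Neumann series shows that the solution is unique and positive.

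The difference $\bar U-x$ equals $\xi$ and $\zeta$ at the inputs, and zero at the dummies. At the inputs and gates, put $\hat v_i=\eta^{-l(i)}(\bar U_i-x_i)$. Then (A1) becomes

$$\hat v_i=\hat f_i^+,\qquad\hat f_i=c_i+\sum_{i'\to i}\hat v_{i'}+\eta^2\sum_{i\to i'}\hat v_{i'}.$$

*Step 4: the error.* Let $V$ be a bound, with polynomially many bits, for all $|f_i|$ on $[0,2]^2$. Fix $(\xi,\zeta)$. Let $E_l$ be the largest value of $|\hat f_i-f_i|$ over the gates of level $l$, with $E_0=0$, and let $E=\max_lE_l$. Then

$$E_l\le3E_{l-1}+3\eta^2(V+E),\qquad\text{so}\qquad E\le3^{d+1}\eta^2(V+E).$$

For an $\ell$ polynomial in the size of $f$ and in $\beta$, the conditions of Step 3 hold and $E\le2^{-\beta}$. The lemma follows with

$$\tilde f=\hat f_j/D',\qquad\theta=D'\eta^{l(j)}.$$

The graph has polynomially many vertices. All the numbers used come from rational linear systems of polynomial size and from powers with polynomially bounded exponents, so the construction takes polynomial time. □
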